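# First Price Is the Only Continuous, Separable Core-Selecting Rule That Never Rewards Overbidding

Claude

*Autonomous unpublished manuscript*

## Abstract

Core-selecting payment rules protect combinatorial auctions from the low revenue of VCG, but they can reward a bidder for bidding above his value. Bosshard, Wang and Seuken proposed *non-decreasing* rules as a remedy, and first price is the only core-selecting example that survived their corrigendum. In this paper, we explain why. We study rules that are defined for any number of goods and bidders, ignore their names, and are *separable*: holding two unrelated auctions together does not change the payments. First price is the only such rule that is core-selecting and non-decreasing. Moreover, when bidders bid on fixed lists of bundles, every other continuous, separable core-selecting rule makes overbidding strictly profitable against some independent rival bids. It also has an instance with correlated private values in which every sufficiently accurate Bayes-Nash equilibrium involves overbidding. When the core is relaxed by a factor $\alpha$, we identify the cheapest continuous, separable rule under which capping bids at values never hurts. Without separability, we refute the conjecture that non-decreasing rules never reward overbidding.

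## 1 Introduction

In a combinatorial auction (CA), a seller offers several goods at once and bidders place bids on bundles. The seller chooses an allocation that maximizes the sum of the accepted bids, and must then decide what to charge. VCG payments make truthful bidding optimal, but the winners may pay far less than the losers offered [Ausubel and Milgrom, 2006]. First-price payments avoid this, but give winners no discount on their bids. Much of the research on CAs has looked for a rule between these two.

### 1.1 Core-Selecting Payment Rules

The usual compromise is a *core-selecting* rule, under which no group of bidders has offered the seller a better deal [Day and Milgrom, 2008]. The best-known example is VCG-nearest [Day and Cramton, 2012], and many alternatives have been compared computationally [Bünz et al., 2018]. Such rules cannot be strategyproof [Goeree and Lien, 2016], so bidders must be expected to shade their bids.

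One might still hope that no bidder needs to bid *above* his value. Every bid could then be read as a lower bound on a value, and optimal play would never risk a loss. However, Beck and Ott [2013] found equilibria with overbidding under minimum-revenue core-selecting rules, both with complete information and in particular Bayesian instances. In these equilibria, an exaggerated losing bid shifts payments onto other winners.

### 1.2 Background on Non-decreasing Payment Rules

Bosshard et al. [2018] call a rule *non-decreasing* if, at a fixed allocation, a higher bid never lowers the bidder's payment. They conjecture that such rules never make overbidding favorable, and they ask which core-selecting rules have the property. After their corrigendum, their only example is first price.

The picture is encouraging when each bidder bids on one known bundle. In that setting, Markakis and Tsikiridis [2019] construct non-decreasing minimum-revenue core-selecting rules, and Fritsch et al. [2022] prove the conjecture for core-selecting rules. Neither result covers bids on several bundles.

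Other work limits the design space in related ways. Young [1985] shows that the core conflicts with coalitional monotonicity in general cooperative games. Yokoo et al. [2004] show that no efficient, truthful CA is immune to shill bidding. For a single good, pay-as-bid formats have been characterized through the seller's incentives [Akbarpour and Li, 2020; Komo et al., 2024].

### 1.3 Overview of our Contributions

We show that overbidding is not a peculiarity of minimum-revenue rules. We consider rules that apply to auctions of every size and ignore names. Like VCG, first price and VCG-nearest, they are continuous and price unrelated markets separately. **If such a rule is core-selecting and ever gives a winner a discount, then it rewards overbidding in some auction.**

We prove this for bidders with fixed lists of bundles, as in Bosshard et al. [2018]. It holds for best responses to independent bids, and for equilibria with correlated private values. The result is a characterization of the first-price CA (Theorem 5).

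In Section 3, we refute the overbidding conjecture with a non-separable rule, and we give the exact condition under which capping bids at values never hurts. Section 4 proves the characterization. In Section 5, we find the cheapest continuous, separable rule that meets this condition in an approximate core. We also show that neither separability nor unbounded auction size can be dropped.

## 2 Formal Model

### 2.1 Combinatorial Auctions

An auction has a finite set $M$ of goods and a finite set $N$ of bidders. A bid is a monotone function $b_i:2^M\to\mathbb R_{\ge0}$ with $b_i(\emptyset)=0$. An allocation $x$ gives the bidders disjoint bundles $x_i$. For $S\subseteq N$, let
$$b_S(x)=\sum_{j\in S}b_j(x_j),\qquad W_S=\max_x b_S(x).$$
We write $W$ for $W_N$, and $-S$ for $N\setminus S$. An allocation is *efficient* if $b_N(x)=W$. The closed set of bid profiles at which $x$ is efficient is denoted $\mathcal B_x$.

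Bidder $i$'s *threshold* for a bundle $K$ is $c_i(K)=W_{-i}-\max\{b_{-i}(y):y_i=K\}$. It does not depend on his own bid. His marginal contribution is
$$f_i=W-W_{-i}=\max_K\,\big(b_i(K)-c_i(K)\big),$$
and this maximum is attained at $x_i$ whenever $x$ is efficient.

A *payment rule* specifies payments $0\le p_i(b,x)\le b_i(x_i)$ for every $M$ and $N$, every profile $b$, and every efficient $x$. We require it to be invariant under renaming goods and bidders. It is *continuous* if each $p(\cdot,x)$ is continuous on $\mathcal B_x$. First price charges $b_i(x_i)$, and VCG charges $c_i(x_i)$.

**Definition 1.** Let $0<\alpha\le1$. A rule is **$\alpha$-core-selecting** if, for all $S\subseteq N$,
$$\sum_{i\in S}p_i(b,x)\ \ge\ \alpha\,\big(W_{-S}-b_{-S}(x)\big).\tag{1}$$
It is **core-selecting** if this holds with $\alpha=1$.

For $\alpha=1$, constraint (1) says that the *discounts* $b_i(x_i)-p_i(b,x)$ of the bidders in $S$ total at most $W-W_{-S}$. In particular, nobody pays less than under VCG.

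**Definition 2** [Bosshard et al., 2018]. A rule is **non-decreasing** if $p_i(b,x)\le p_i(b',x)$ whenever $b,b'\in\mathcal B_x$, $b_i\le b'_i$ and $b_{-i}=b'_{-i}$.

**Definition 3.** Suppose that the bids of $N'\subseteq N$ depend only on the goods in $M'\subseteq M$, and all other bids depend only on the goods outside $M'$. A rule is **separable** if, in every such case, the bidders in $N'$ pay what they would pay in the auction on $(M',N')$ alone, at the allocation $(x_j\cap M')_{j\in N'}$.

In particular, a bidder who bids zero on everything does not affect a separable rule's payments.

First price and VCG are continuous and separable. So is the rule that selects the minimum-revenue core point nearest to VCG, to the winning bids, or to the origin. For separability, note that the core of two unrelated markets is the product of their cores, and both minimizations split accordingly. Continuity holds because the optimal face of a linear program varies continuously with the right-hand side [Mangasarian and Shiau, 1987]. The proxy and proportional rules of Bosshard et al. [2018] are not separable, since they use one parameter across all markets.

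### 2.2 CAs as Bayesian Games

In a *bidding game*, each bidder has a fixed list $\mathcal K_i$ of non-empty bundles. His action space $\mathcal A_i$ consists of the non-negative vectors on $\mathcal K_i$ that are monotone under inclusion. Such a vector defines a bid on every bundle: the largest entry on a listed subset, or zero if there is none. Valuations $v_i$ also lie in $\mathcal A_i$.

Let $X(b)$ be the set of efficient allocations that give each bidder a listed bundle or nothing. The auction draws $x$ uniformly from $X(b)$, and bidder $i$'s utility is
$$u_i(v_i,b)=\mathbb E_{x\in X(b)}\big[v_i(x_i)-p_i(b,x)\big].$$
A bid is an *overbid* if it exceeds $v_i$ on some bundle. *Capping* replaces $b_i$ by the coordinatewise minimum $b_i\wedge v_i$.

**Definition 4.** **Capping is dominant** if, in every bidding game, $u_i(v_i,(b_i\wedge v_i,b_{-i}))\ge u_i(v_i,b)$ for all $i$, $v_i$ and $b$.

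**Definition 5.** **Overbidding is never favorable** if the following holds in every bidding game, for every $v_i$ and all independent, finitely supported distributions of the other bids. The supremum of $i$'s expected utility over bids $b_i\le v_i$ equals its supremum over $\mathcal A_i$.

The first property implies the second.

For equilibria, we use a finitely supported common prior over valuation profiles, which may be correlated. Each bidder sees his own valuation and may randomize. A strategy profile is an *$\varepsilon$-Bayes-Nash equilibrium* ($\varepsilon$-BNE) if, at each valuation of positive probability, the bid played is almost surely within $\varepsilon$ of optimal in conditional expected utility.

## 3 Overbidding under Non-decreasing Payment Rules

Definition 2 compares payments only at a fixed allocation. A rule can satisfy it while marking up one bundle more than another. An overbid can then steer the auction toward the bundle with the smaller markup.

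### 3.1 A Counterexample

**Proposition 1.** *There is a continuous, core-selecting, non-decreasing rule under which overbidding is strictly favorable in an auction with two goods and two bidders.*

*Proof.* Let $p_i=b_i(x_i)W_{-i}/W$, with $p_i=0$ if $W=0$. This rule is continuous. At a fixed allocation, $W$ equals $b_i(x_i)$ plus a non-negative constant, so the rule is non-decreasing. The discount of $i\in S$ is $f_i\,b_i(x_i)/W$, and $f_i\le W-W_{-S}$. Summing over $S$ shows that the rule is core-selecting.

Bidder 1 lists $A$ and $AB$, with values $10$ and $15$. Bidder 2 lists $B$ and $AB$. He bids $(8,8)$ with probability $1/3$ and $(16,24)$ with probability $2/3$.

Suppose that bidder 1 does not overbid. If $b_1(A)<8$, he earns at most $10$ in the first case and nothing in the second. If $b_1(A)\ge8$, he wins $A$ in the first case and pays at least $4$, and he earns at most $2$ in the second. Either way, his expected utility is at most $10/3$.

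The overbid $(8.1,17)$ wins $AB$ for $8$ in the first case, and $A$ for at most $8.1$ in the second. It earns at least $(7+2\cdot1.9)/3=3.6$. ∎

### 3.2 Non-decreasing Fees

The conjecture can be repaired by comparing markups across allocations. Define bidder $i$'s *fee* as his expected payment above VCG:
$$\Phi_i(b)=\mathbb E_{x\in X(b)}\big[p_i(b,x)-c_i(x_i)\big].$$
Truthfulness corresponds to a fee that is independent of one's own bid [Green and Laffont, 1977; Holmström, 1979]. The next theorem is a one-sided version of that fact.

**Theorem 1.** *Capping is dominant if and only if, in every bidding game, each $\Phi_i$ is non-decreasing in $b_i$.*

*Proof.* Fix $b_{-i}$ and drop the index $i$. Let $A(b)$ be the set of maximizers of $b(K)-c(K)$ over $\mathcal K\cup\{\emptyset\}$, with maximum $f(b)$. The bidder wins each $K\in A(b)$ with probability proportional to the number of optimal listed allocations of the remaining goods. That number does not depend on his bid.

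Suppose that $\Phi$ is non-decreasing, and let $b'=b\wedge v$. It suffices to show that capping does not lower the expectation of $v(K)-c(K)$ over the bundle won. This quantity is at least $f(b')$ for every $K\in A(b')$. It is at most $f(b')$ for every $K$ with $b(K)>v(K)$. If $b$ overbids on all of $A(b)$, we are done. Otherwise, $A(b')$ is obtained from $A(b)$ by deleting the overbid bundles, which cannot lower the expectation.

Conversely, suppose that capping is dominant. Let $q(b)$ be the vector of winning probabilities. Then
$$u(v,b)=f(b)+q(b)\cdot(v-b)-\Phi(b),\qquad f(b')\ge f(b)+q(b)\cdot(b'-b).$$
For $b\le b'$, a bidder with valuation $b$ weakly prefers $b$ to $b'$. Hence
$$\Phi(b')-\Phi(b)\ \ge\ \big(q(b)-q(b')\big)\cdot(b'-b).$$
Divide the segment from $b$ to $b'$ into $T$ equal steps and sum these inequalities. The right-hand sides telescope to $(q(b)-q(b'))\cdot(b'-b)/T$, which tends to zero as $T\to\infty$. ∎

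Under first price the fee is $f_i$, so capping is dominant.

## 4 Separable Payment Rules

We now show that a discount in one auction creates an incentive to overbid in another. Table 1 gives the idea. Two local bidders must jointly outbid a global bidder. By bidding on $A_1$ alone, bidder 1 claims that he hardly needs the contested good $e_1$. He then looks almost like the only bidder in a separate market, and he is charged accordingly.

| | Bundle | Bid | VCG-nearest | Bid′ | VCG-nearest′ |
|---|---|---|---|---|---|
| Local 1 | $\{A_1,e_1\}$ | 6* | 3 | 6* | 0.5 |
| | $\{A_1\}$ | 0 | | **5** | |
| Local 2 | $\{A_2,e_2\}$ | 6* | 3 | 6* | 5.5 |
| Global | $\{e_1,e_2\}$ | 6 | 0 | 6 | 0 |

*Table 1: As the bold bid approaches 6, bidder 1's payment approaches his stand-alone payment of 0. Stars mark accepted bids.*

Using a losing bid to shift payments is the idea of Beck and Ott [2013]. Setting many local bidders against one global bidder is also standard; see, e.g., Abhishek and Hajek [2012]. The new step is to attach a copy of an arbitrary auction to each local bidder. This lets us use whichever discount the rule happens to give.

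### 4.1 Non-decreasing Rules

Fix a profile $b$, an efficient allocation $x$ and a bidder $i$. In Sections 4.1–4.3, $W$ denotes the welfare of this auction, and
$$K=x_i,\qquad w=b_i(K),\qquad f=f_i\le w,\qquad \pi=p_i(b,x).$$
Take $k$ disjoint copies of the auction, with goods $M^1,\dots,M^k$, and add new goods $E=\{e_1,\dots,e_k\}$. The $t$-th copy of bidder $i$ is *local bidder $t$*. Let $L_t$ consist of his copy of $K$ together with $e_t$. A *global bidder* bids only on $E$.

**Theorem 2.** *Every separable, non-decreasing, $\alpha$-core-selecting rule satisfies $p_i(b,x)\ge\alpha\,b_i(x_i)$.*

*Proof.* Let local bidder $t$ bid $w$ on $L_t$ and its supersets, and zero elsewhere. The global bidder bids $(k-1)f$, and all other copies keep their original bids. Let $y$ use $x$ in every copy and also give $e_t$ to local bidder $t$.

The welfare of $y$ is $kW$. If the global bidder loses, each copy contributes at most $W$. If he wins, the maximum welfare is $(k-1)f+k(W-f)=kW-f$, achieved without the local bidders. Thus $y$ is efficient. By (1), the local bidders together pay at least
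$$\alpha\big(kW-f-k(W-w)\big)=\alpha(kw-f).$$
Choose one, say $t$, who pays at least $\alpha(w-f/k)$.

Raise his bid to the copy of $b_i$, which depends only on $M^t$. An allocation in which the global bidder wins now has welfare at most $(k-1)f+(k-1)(W-f)+W=kW$. Hence $y$ remains efficient. Copy $t$ is now unrelated to the rest of the auction, so by separability $t$ pays $\pi$. His payment cannot have fallen, so $\pi\ge\alpha(w-f/k)$. Let $k\to\infty$. ∎

### 4.2 The Threshold Game

A payment that falls after a raised bid does not yet make overbidding favorable. The bidder might do equally well by shading, or by some other bid below his value. The raised bid above also creates ties. We now extend the construction to deal with both issues.

**Lemma 1.** *Let $b\in\mathcal B_x$. Arbitrarily close to $b$ there is a profile $b'$, with lists $\mathcal K_j$, such that $X(b')=\{x\}$ and each $b'_j\in\mathcal A_j$ is strictly increasing under inclusion on $\mathcal K_j\cup\{\emptyset\}$.*

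*Proof.* For each $j$ with $x_j\ne\emptyset$, add a small positive amount to his bid on $x_j$ and its supersets. Let $\mathcal K_j$ contain the non-empty bundles on which the new bid is higher than on every proper subset. These bundles determine $b'_j$, and they include $x_j$ if it is non-empty.

The allocation $x$ remains efficient, and every efficient $y$ now satisfies $y_j\supseteq x_j$ for all $j$. If a listed $y_j$ strictly contained $x_j$, then $y$ would have higher welfare than $x$. ∎

Let $p$ be continuous, separable and $\alpha$-core-selecting, and suppose that
$$\Delta:=\alpha w-\pi>0.$$
By continuity, we may assume that $b$ has the form given by Lemma 1, at an arbitrarily small change in $\Delta$. Then $f>0$. Fix $0<\gamma<f/2$ and an integer $k\ge2f/\gamma$, and put
$$G=(k-2)(f-2\gamma),\qquad \eta=\gamma/w,\qquad H=k(G+W+2)/\eta .$$

The *threshold game* uses the goods and bidders of Section 4.1, plus one *challenger* for each copy. It has states $0,1,\dots,k$. The non-local bidders have the following lists and *target bids*:

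- Each copy of a bidder $j\ne i$ has the copied list $\mathcal K_j$ and target $b_j$.
- The global bidder lists only $E$ and has target $G$.
- Challenger $t$ lists only $M^t$. His target is $W-\gamma$ in state $t$, and zero in all other states.

Local bidder $t$ lists his copy of $\mathcal K_i$ and the bundle $L_t$. He values $L_t$ at $H$ and his other listed bundles at zero. If he does not overbid, his bid is therefore a single amount $\beta\in[0,H]$ on $L_t$. We call such a bid *high* if $\beta\ge w-2\gamma$, and *low* otherwise.

For $\zeta\ge0$, let $d^\zeta$ be the overbid that copies $b_i$ and bids $w+\zeta$ on $L_t$.

**Lemma 2.** *There are $\zeta\in(0,\gamma]$ and $\tau>0$ such that the following hold whenever every non-local bid is within $\tau$ of its target.*

1. *In state $t$, local bidder $t$ cannot win $L_t$ with a low bid.*
2. *In state $0$, if all local bids are high, the local bidders' average payment is at least $\alpha w-4\gamma$. Each payment is continuous in these high bids.*
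3. *If local bidder $t$ bids $d^\zeta$ and the other local bids are high, he wins $L_t$ in every state. In state $0$, he pays at most $\pi+\gamma$.*

*Proof.* We first take the non-local bids to equal their targets, and determine the allocations.

In state $t$, if a low bid wins $L_t$, then copy $t$ contributes less than $W-2\gamma$. Giving $M^t$ to the challenger improves welfare by more than $\gamma$.

Let $h_s\ge0$ be the increase in the maximum welfare of copy $s$, including its challenger, when $e_s$ becomes available. An allocation in which the global bidder wins falls short of the optimum by at least $\sum_sh_s-G$. If local bidder $s$ bids high and the state is not $s$, then $h_s\ge f-2\gamma$. If he bids $d^\zeta$, then $h_s=\zeta$ in every state.

In the situations of parts 2 and 3, we therefore have $\sum_sh_s-G\ge\min(\zeta,f-2\gamma)$. For $\zeta>0$, the global bidder loses, and each local bidder with $h_s>0$ wins $L_s$. In state $0$, Lemma 1 then determines the rest of the allocation uniquely. It is the allocation $y$ from the proof of Theorem 2, with the challengers receiving nothing.

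Next, consider the payments in state $0$. With all local bids high, (1) bounds their average from below by
$$\frac\alpha k\big(G+k(W-f)-k(W-w)\big)\ \ge\ \alpha(w-3\gamma)\ \ge\ \alpha w-3\gamma,$$
because $G\ge k(f-3\gamma)$. If $t$ instead bids $d^0$, then $y$ is still efficient, since $\mathcal B_y$ is closed. The bid $d^0$ depends only on $M^t$, and challenger $t$ bids zero. By separability, $t$ pays exactly $\pi$, whatever the other high bids are.

The function $p(\cdot,y)$ is uniformly continuous on bounded subsets of $\mathcal B_y$. Choose $\zeta\le\gamma$ such that, within the bounded range of bids considered here, moving each bid by at most $\zeta$ inside $\mathcal B_y$ changes each payment by at most $\gamma$.

Every allocation excluded above falls short of the optimum by a positive margin that does not depend on the local amounts $\beta$. For sufficiently small $\tau\le\zeta$, these allocations remain excluded when the non-local bids move by at most $\tau$. All three claims follow. ∎

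### 4.3 Best Responses and Equilibria

The challenger makes low bids unattractive. For high bids, Lemma 2 bounds only the *average* payment, so any one local bidder might have a cheap high bid. To rule this out, we let the local bidders compete to avoid paying.

**Theorem 3.** *Let $p$ be continuous, separable and $\alpha$-core-selecting. Suppose that $\Delta=\alpha b_i(x_i)-p_i(b,x)>0$ in some auction. Then, for every $\delta>0$, there is a bidding game with a single-minded bidder and independent, finitely supported rival bids, in which one overbid earns at least $\Delta-\delta$ more than every bid that is not an overbid.*

*Proof.* Use the threshold game with exact target bids. Consider the auxiliary game in which each local bidder chooses a high bid from a finite grid and minimizes his payment in state $0$. Take the grid fine enough that rounding a high bid changes this payment by at most $\gamma$.

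This finite game has a mixed Nash equilibrium. By Lemma 2(2), some local bidder $t$ pays at least $\alpha w-4\gamma$ in expectation. Since he is best-responding on the grid, *every* high bid costs him at least $\alpha w-5\gamma$ in expectation in state $0$.

Let the other local bidders play their equilibrium mixtures. Independently, let the state be $t$ with probability $\eta$, and $0$ otherwise. Only challenger $t$'s bid differs between these states, so all rival bids are independent.

A low bid earns $t$ at most $(1-\eta)H\le H-w$. A high bid earns at most
$$H-(1-\eta)(\alpha w-5\gamma)\ \le\ H-\alpha w+6\gamma.$$
The overbid $d^\zeta$ always wins $L_t$ and never pays more than $w+\zeta\le2w$. It therefore earns at least
$$H-(\pi+\gamma)-2\eta w\ =\ H-\pi-3\gamma.\tag{2}$$
Its advantage is at least $\Delta-9\gamma$. Take $\gamma$ and the perturbation in Lemma 1 sufficiently small. ∎

Against these rivals, the manipulator never wins a bundle on which he has overbid.

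Theorem 3 prescribes the rivals' bids. The next lemma lets us obtain the target bids from strategic bidders.

**Lemma 3.** *Suppose that $p$ never charges less than VCG. Take a bidding game with a finite prior, a set $J$ of bidders, and $\tau>0$. For each $j\in J$, suppose that $M\notin\mathcal K_j$, and fix a valuation $v_j$ that is strictly increasing on $\mathcal K_j\cup\{\emptyset\}$. Then one can add helper bidders and new states, scaling the original probabilities by a common positive factor, so that:*

1. *helpers have zero valuations in the original states, and original bidders outside $J$ have zero valuations in the new states;*
2. *for small enough $\varepsilon>0$, in every $\varepsilon$-BNE without overbidding, each $j\in J$ with valuation $v_j$ almost surely bids within $\tau$ of $v_j$.*

*Proof.* See Appendix A. ∎

**Theorem 4.** *Under the assumptions of Theorem 3, suppose also that $p$ never charges less than VCG. Then there is a bidding game with a finite, correlated prior and an $\varepsilon>0$ such that every $\varepsilon$-BNE involves overbidding with positive probability.*

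*Proof.* Use the threshold game with $\gamma<\Delta/9$. Give state $0$ probability $1-\eta$, and each other state probability $\eta/k$. Let the non-local bidders' valuations equal their targets. Apply Lemma 3 to these bidders, with the $\tau$ from Lemma 2. Take $\varepsilon<\min(1,\gamma)$ small enough for Lemma 3, and suppose that there is an $\varepsilon$-BNE without overbidding.

A local bidder with value $H$ knows that one of the original states has occurred, with their original probabilities. In those states the helpers bid zero, so by separability they can be ignored. The other non-local bids are within $\tau$ of their targets. Hence Lemma 2 applies.

Since nobody overbids, the threshold for $L_t$ is at most $G+W$. Bidding $G+W+1$ therefore earns at least $H-(G+W+1)$. A low bid earns at most $(1-\eta/k)H=H-(G+W+2)$. Thus all local bids are almost surely high.

By Lemma 2(2), some local bidder has expected utility at most
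$$H-(1-\eta)(\alpha w-4\gamma)\ \le\ H-\alpha w+5\gamma.$$
By Lemma 2(3), the bound (2) again applies to his deviation $d^\zeta$. He gains at least $\Delta-8\gamma>\varepsilon$, a contradiction. ∎

### 4.4 The Characterization

We can now state the main result.

**Theorem 5.** *For a continuous, separable, core-selecting payment rule, the following are equivalent.*

1. *The rule is first price.*
2. *The rule is non-decreasing.*
3. *Capping is dominant.*
4. *Overbidding is never favorable.*
5. *Every bidding game with a finite, possibly correlated prior has a mixed $\varepsilon$-BNE without overbidding, for every $\varepsilon>0$.*

*The equivalence of 1 and 2 does not require continuity.*

*Proof.* First price is non-decreasing. It satisfies 3 by Theorem 1, and 5 by Lemma 4 in Appendix B. Statement 3 implies 4. Any other rule has $p_i(b,x)<b_i(x_i)$ somewhere. Theorems 2, 3 and 4 with $\alpha=1$ then show that it violates 2, 4 and 5, respectively. ∎

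The core requirement can itself be replaced by an incentive requirement. A *shill bidder* uses several identities, receives the union of their bundles, and pays the sum of their payments. Call a rule *shill-proof* if a bidder who knows the other bids can never earn more in this way than his supremum utility under one identity, with any list.

**Corollary 1.** *First price is the only continuous, separable, shill-proof rule under which overbidding is never favorable.*

*Proof.* We show that any such rule is core-selecting. By continuity and Lemma 1, it suffices to consider profiles with $X(b)=\{x\}$.

Suppose that $p_i(b,x)<c_i(x_i)$. Give $i$ a single-minded value for $x_i$ strictly between these amounts. He profits by bidding $b_i$, but cannot win any valuable bundle without overbidding. Hence the rule never charges less than VCG.

The next step follows Day and Milgrom [2008]. The quantity $W_{-S}-b_{-S}(x)$ is the threshold for $\bigcup_{j\in S}x_j$ against the bidders outside $S$. A single-minded bidder with exactly this value for that bundle cannot profit under one identity. If the core constraint for $S$ failed, he could profit by submitting the bids of $S$. Thus the rule is core-selecting, and Theorem 5 applies.

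Conversely, first price is shill-proof. Several identities together pay at least the threshold for their union, and one identity can buy that bundle arbitrarily close to its threshold. ∎

**Discussion.** Theorem 5 assumes no formula for the payments and no form of revenue minimization. As long as the rule remains continuous and separable, changing the reference point or the distance function of VCG-nearest cannot remove overbidding. Neither can mixing it with first price, however small its positive weight. These are worst-case statements: the instances can be large, and the manipulator's value is high.

## 5 Alternatives to First Price

### 5.1 Relaxing the Core

A seller might settle for a fraction $\alpha$ of the core guarantee. VCG charges a bidder by removing his bid. Consider scaling it instead:
$$p_i^\alpha(b,x)=W(\alpha b_i,b_{-i})-b_{-i}(x)=c_i(x_i)+\max_K\big(\alpha b_i(K)-c_i(K)\big).$$
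Here $W(\alpha b_i,b_{-i})$ is the maximum welfare at the scaled profile. This formula gives VCG at $\alpha=0$ and first price at $\alpha=1$. Like VCG, it needs one additional winner determination per winner.

**Theorem 6.** *Let $0<\alpha\le1$. The rule $p^\alpha$ is continuous, separable and $\alpha$-core-selecting, and makes capping dominant. Every rule $p$ with these four properties satisfies $p_i(b,x)\ge p_i^\alpha(b,x)$ for every bidder in every auction.*

*Proof.* The maximum in the definition lies between $\alpha b_i(x_i)-c_i(x_i)$ and $f_i$. Therefore $\alpha b_i(x_i)\le p_i^\alpha\le b_i(x_i)$. Since first price is core-selecting, $p^\alpha$ satisfies (1). The rule is continuous. An unrelated market adds the same amount to $W(\alpha b_i,b_{-i})$ and $b_{-i}(x)$, which gives separability. The fee is non-decreasing in $b_i$, so capping is dominant by Theorem 1.

Now let $p$ have the four properties. By Theorem 3, it always charges at least $\alpha$ times the winning bid. By Theorem 1, its fees are non-decreasing. Using continuity and Lemma 1, assume that $X(b)=\{x\}$. We must show that
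$$\Phi_i(b)\ \ge\ \max_K\big(\alpha b_i(K)-c_i(K)\big).$$
The zero bid has fee zero, which settles the case where the maximum is zero.

Otherwise, the maximum is attained at a listed bundle $K$, and $b_i(K)>c_i(K)$. Let $b'_i\le b_i$ bid $b_i(K)$ on $K$ and its supersets, and zero elsewhere. This bid wins a superset of $K$ with threshold $c_i(K)$, and pays at least $\alpha b_i(K)$. Hence
$$\Phi_i(b)\ \ge\ \Phi_i(b'_i,b_{-i})\ \ge\ \alpha b_i(K)-c_i(K).\qquad∎$$

### 5.2 Dropping Separability

If unrelated markets may affect each other, the exact core is compatible with dominant capping and positive discounts. We distribute the discounts one welfare level at a time. For $0<s\le W$, define
$$a_i(s)=\Big(1-\frac1s\max\{b_{-i}(y):b_N(y)\ge s\}\Big)_+,\qquad p_i(b,x)=b_i(x_i)-\int_0^Wa_i(s)\,ds,$$
where $z_+=\max(z,0)$.

**Proposition 2.** *This rule is continuous and core-selecting, and makes capping dominant. Its revenue is non-decreasing in all bids. For a single good, it is the second-price rule.*

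*Proof.* We have $a_i(s)=0$ for $s\le W_{-i}$. Taking $y=x$ gives $s\,a_i(s)\le(b_i(x_i)-(W-s))_+$, and hence $\sum_ia_i(s)\le1$. The discounts of any set $S$ therefore total at most $W-W_{-S}$. This proves the core constraints, which include $p_i\ge c_i(x_i)\ge0$.

Raising any bid cannot lower $W$ or raise any $a_i(s)$. The fee and the revenue are
$$\int_{W_{-i}}^W\big(1-a_i(s)\big)\,ds\qquad\text{and}\qquad\int_0^W\Big(1-\sum_ia_i(s)\Big)\,ds.$$
Both integrands are non-negative. Thus the fee is non-decreasing in $b_i$, and the revenue is non-decreasing in all bids.

For $s$ different from the finitely many values $b_N(y)$, the share $a_i(s)$ is continuous at $b$. Dominated convergence gives continuity of the payments. With one good, the winner's share is $1$ above the second-highest bid and $0$ below it. ∎

### 5.3 Bounding the Number of Goods

The characterization also needs auctions of unbounded size. If there are never more than $m$ goods, consider $p_i=b_i(x_i)-f_i/m$. This rule is continuous and separable, and its fee $(1-1/m)f_i$ is non-decreasing. It is core-selecting because at most $m$ bidders have $f_i>0$, and $f_i\le W-W_{-S}$ for $i\in S$.

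The order $1/m$ cannot be improved. The proof of Theorem 2 uses $k(m_0+1)$ goods to treat an auction with $m_0$ goods. Thus, if a rule is separable, non-decreasing and core-selecting on up to $m>m_0$ goods, its discounts in auctions with $m_0$ goods are at most $f_i/\lfloor m/(m_0+1)\rfloor$.

## 6 Conclusion

Among continuous, separable core-selecting rules for auctions of all sizes, only first price never rewards overbidding. A designer who wants a different continuous rule with this property must relax the core, allow unrelated markets to interact, or bound the size of the auction. We have given a rule for each option. For the first, our rule is the cheapest one that makes capping dominant.

Two questions remain open. Theorem 4 uses correlated values, and we do not know whether independent values suffice. Theorems 3 and 4 also use fixed lists of bundles. Unrestricted lists allow further manipulations that need not be overbids [Bosshard and Seuken, 2021], and we do not know whether these can always substitute for overbidding under some other continuous, separable core-selecting rule. Theorem 2 is subject to neither restriction.

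## A Proof of Lemma 3

We may drop bidders with empty lists from $J$. Choose $0<\sigma\le\tau/2$ such that $2\sigma<v_j(K)-v_j(K')$ for all $j\in J$ and all $K'\subsetneq K$ in $\mathcal K_j\cup\{\emptyset\}$.

For each $j\in J$ and $K\in\mathcal K_j$, add two pairs of helpers, each listing a single bundle.

- Both members of the *price pair* list $K$, with value $v_j(K)-\sigma$.
- Both members of the *blocking pair* list $M\setminus K$, with value $\max v_j+1$.

There are two kinds of new states. In a *duel*, one pair has its values. In the *test* $(j,K)$, bidder $j$ has valuation $v_j$, and the two associated pairs have their values. Everyone else has valuation zero in these states.

The original states receive total probability $\lambda^2$. The tests share probability $\lambda$ equally, and the duels share the rest equally. We will choose $\theta<\min(1,\sigma)$ small, and then $\lambda$ and $\varepsilon$ small.

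Fix an $\varepsilon$-BNE without overbidding. A bid that is not an overbid always yields utility between zero and the bidder's largest value.

**Step 1: In each pair, the higher bid is within $\theta$ of the pair's value $u$ with probability at least $1-\theta$.** This is the usual argument for Bertrand competition. Given his positive value, a helper is in his duel with probability $1-O(\lambda)$. Hence almost every bid he uses is $\varepsilon'$-optimal in the duel among bids in $[0,u]$, where $\varepsilon'\to0$ as $\varepsilon,\lambda\to0$.

Suppose that the claim fails. Then each member of the pair bids below $u-\theta$ with probability greater than $\theta$. Either member can earn at least $\theta^2$ in the duel by bidding $u-\theta$. If $\varepsilon'\le\theta^2/2$, almost every bid used must therefore win the duel with probability at least $a=\theta^2/(2u)$.

Let $\beta<u-\theta$ be the lowest point in the union of the two bid supports, say in that of helper 1. Bids arbitrarily close to $\beta$ win with probability at least $a$, so helper 2 has an atom at $\beta$. This bid of helper 2 must also win with probability at least $a$. Thus helper 1 has an atom of mass $a_1\ge a$ at $\beta$.

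In a tie at $\beta$, helper 2 wins with probability at most $1/2$. He then pays $\beta$, which is both his bid and his threshold. So bidding $\beta$ earns at most $a_1(u-\beta)/2$, while bidding slightly more guarantees arbitrarily close to $a_1(u-\beta)$. This is a contradiction once $\varepsilon'<a\theta/2$.

**Step 2: Bidder $j$ bids within $2\sigma$ of $v_j$.** A helper cannot distinguish his duel from his test. In test $(j,K)$, both pairs therefore have a bid within $\theta$ of their value with probability at least $1-2\theta$. Consider this event.

Without overbidding, $j$ cannot win a bundle that meets $M\setminus K$, because of the blocking pair. He cannot win a non-empty proper subset of $K$, by the choice of $\sigma$. His threshold for $K$ lies in
$$[\,v_j(K)-\sigma-\theta,\ v_j(K)-\sigma\,].$$
He therefore earns at most $\sigma+\theta$, and he earns nothing if $b_j(K)<v_j(K)-2\sigma$. In contrast, bidding $v_j-\sigma+\theta$ on all listed bundles wins $K$ and earns at least $\sigma-\theta$.

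Let $r=|\mathcal K_j|$. Given valuation $v_j$, each of $j$'s tests has probability $1/r-O(\lambda)$. The last bid thus earns at least $\sigma-O(\theta+\lambda)$. Any bid $b_j\le v_j$ that is more than $2\sigma$ below $v_j$ on some listed bundle earns at most $(1-1/r)\sigma+O(\theta+\lambda)$. The implicit constants do not depend on $\theta$, $\lambda$ or $\varepsilon$. For small enough parameters, such a bid is not $\varepsilon$-optimal. Since $2\sigma\le\tau$, the lemma follows. ∎

## B Equilibria under First Price

**Lemma 4.** *Under first price, every bidding game with a finite prior has a mixed $\varepsilon$-BNE without overbidding, for every $\varepsilon>0$.*

*Proof.* Fix $0<\delta<1$. For each bidder and each of his valuations $v$, choose a finite $\delta^2$-net, in the maximum norm, of the compact convex set $\{b\in\mathcal A_i:b\le v\}$. The game restricted to these nets is finite and has a mixed BNE. It remains to bound the gain from bids outside the net. Since capping is dominant, it suffices to consider $b\le v$.

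Put $s=v-b$, and choose a net point $b'$ within $\delta^2$ of $b+\delta s$. Fix any rival bids. Suppose that $K$ can be won with $b$, and $K'$ can be won with $b'$; either may be empty. Adding the two efficiency conditions gives
$$(b'-b)(K')\ \ge\ (b'-b)(K),$$
and hence $s(K')\ge s(K)-2\delta$. The utility from $b$ is $s(K)$, while the utility from $b'$ is at least
$$(1-\delta)s(K')-\delta^2\ \ge\ s(K)-\delta\,(3+\max v).$$
This holds for all rival bids and all resolutions of ties. For small enough $\delta$, the equilibrium of the finite game is therefore an $\varepsilon$-BNE of the original game. ∎
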